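# UNIVERSALITY OF GAUSSIAN POTENTIALS FOR HARD-CONSTRAINED DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Particle samplers for hard-constrained diffusion need the probability that a noisy state will end up feasible. A popular substitute is a Gaussian CDF evaluated at Tweedie's estimate. Its justification assumes Gaussian denoising posteriors, and the resulting error bound is divided by the probability $p$ of the constraint. We remove both limitations for generic constraints, meaning those defined by a Gaussian random field. For every data distribution on the sphere in $\mathbb R^d$, a gradient-free Gaussian potential has vanishing *relative* error at typical noise levels whenever $\log(1/p)=o(\sqrt d)$. This range is optimal. In the wider range $\log(1/p)=o(d)$, a threshold constraint can be sampled with $p^{-\Delta-o(1)}$ particles, where $\Delta$ is the largest jump in the model's uncertainty schedule, and we prove matching lower bounds. A continuous schedule therefore reduces the cost from the $1/p$ of Best-of-N to $p^{-o(1)}$. A Lipschitz schedule reduces it to $\operatorname{polylog}(1/p)$ for $\log(1/p)\le d^{1/12}$.

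## 1 INTRODUCTION

Many uses of diffusion models call for a sample from the data distribution $\mu$ conditioned on a feasible set $C=\{x:V(x)\ge\hat V\}$, where $V$ can be evaluated but not differentiated. Best-of-N needs about $1/\mu(C)$ runs of the model. Sequential Monte Carlo (SMC) tries to do better by resampling partially denoised particles (Wu et al., 2023; Singhal et al., 2025). Its ideal potential is the conditional probability $h$ of eventual feasibility, which is intractable.

Uncertainty-Aware SMC (Anonymous, 2026) approximates $h$ by a smoothed threshold $\tilde h$ applied to $V$ at Tweedie's estimate, with a sharpness that depends only on time. The method works well on non-Gaussian data and rare events. Its analysis, however, assumes a Gaussian denoising posterior, divides the additive error $\mathbb E|h-\tilde h|$ by $\mu(C)$, and leaves the finite-particle constant unspecified. This leaves two questions. Why should a Gaussian CDF with a single scalar variance describe the far tail of a non-Gaussian posterior? And which property of the model determines the gain over Best-of-N?

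### 1.1 Our Contributions

Conditional sampling is intractable in the worst case (Gupta et al., 2024), so some assumption is needed. We let the data distribution be arbitrary, apart from a normalization, and draw the constraint at random. The model includes Gaussian-process constraint functions and any network with a Gaussian first layer.

- **Universality.** An explicit Gaussian potential has vanishing relative error for $\log(1/p)=o(\sqrt d)$, for every data distribution (Theorem 1). Beyond this range, every potential based on the Tweedie margin fails, even for linear constraints (Proposition 1).
- **Finite particles.** We give an end-to-end bound in which the data enter only through the norms of Tweedie's estimates along an *unconstrained* run (Theorem 2).
- **The exact exponent.** For $\log(1/p)=o(d)$, the particle exponent is the largest jump of the uncertainty schedule (Theorem 3). Interior jumps obstruct every resampling scheme on a fixed grid, even one given the exact $h$. For each jump size, some data distribution forces the same exponent on all algorithms.

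### 1.2 Additional Related Works

Gaussian approximations around Tweedie's estimate appear in Song et al. (2023) and Boys et al. (2023). Finzi et al. (2023) and Subedi et al. (2026) use Gaussian CDFs for event probabilities. The SMC bounds of Subedi et al. (2026) and Strasman et al. (2026) take the mismatch with the ideal guidance as an input, whereas we bound that mismatch.

The closest mathematical results are conditional central limit theorems for random projections (Diaconis & Freedman, 1984; Meckes, 2012; Reeves, 2017). They assume that independent samples are nearly orthogonal, and their errors are too large to resolve superpolynomially rare events. Klartag & Regev (2011) used hypercontractivity to obtain relative errors for small sets sampled by random subspheres.

Our proof combines hypercontractivity with covariance decay under stochastic localization (Eldan, 2020; El Alaoui & Montanari, 2022) and with planting and replicas (Zdeborová & Krzakala, 2016). The new step is Lemma 4(b), which needs overlap control only for *typical feasible* pairs. Our truncation of importance weights follows Chatterjee & Diaconis (2018). Our query lower bound is in the spirit of Arias-Castro et al. (2013). Ghio et al. (2024) identified first-order transitions as an obstacle to computing the denoiser. Here the denoiser is exact, and the size of the transition sets the cost of steering.

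### 1.3 Organization

Section 2 fixes notation. Section 3 defines the constraints, the potential and the sampler. Section 4 states the results and Section 5 gives examples. Proofs are in the appendices.

## 2 BACKGROUND

Throughout, $K$ denotes an absolute constant that may change between occurrences, $\gamma_k$ is the standard Gaussian measure on $\mathbb R^k$, and $\Phi$ is the normal CDF.

### 2.1 Diffusion Models

Let $X\sim\mu$, where $\mu$ is any law on the unit sphere of $\mathbb R^d$ other than a point mass. Rescaled binary images and one-hot sequences are examples. We index the exact reverse diffusion by signal-to-noise ratio:
$$Y_s=sX+B_s\quad(0\le s<\infty),\qquad Y_\infty=X,$$
where $B$ is an independent Brownian motion. The DDPM level $\bar\alpha=\alpha$ for the data $\sqrt dX$ corresponds to $s(\alpha)=d\alpha/(1-\alpha)$.

The process $Y$ is Markov, with filtration $\mathcal F_s$. Let $\nu_s$ be the law of $X$ given $\mathcal F_s$, with mean $m_s$ (Tweedie's estimate) and covariance $\Sigma_s$. We use two standard facts:
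$$\int_0^\infty \mathbb E\|\Sigma_s\|_F^2\,ds\le1,\qquad \int_0^\infty \mathbb E_{\mu'}|m'_s-m_s|^2\,ds\le2\,\mathrm{KL}(\mu'\|\mu).\tag{1}$$
The first follows from $dm_s=\Sigma_s\,d\bar B_s$, where $\bar B$ is the innovation Brownian motion (Eldan, 2020). In the second, $m'$ is the denoiser of another prior $\mu'$ (Verdú, 2010).

### 2.2 Sequential Monte Carlo

Fix times $0=s_0<\dots<s_{n+1}=\infty$. The target $\pi$ is the law of $(Y_{s_1},\dots,Y_{s_n},X)$ given $X\in C$. Choose positive potentials $\Psi_0,\dots,\Psi_n$, where $\Psi_i$ depends on the path up to $s_i$, and set $\Psi_{n+1}=\mathbf 1_C(X)$.

At step $i$, SMC extends $N$ paths $y^1,\dots,y^N$ using the model, assigns weights $w_i^a=\Psi_i(y^a)/\Psi_{i-1}(y^a)$, and resamples multinomially. Put $\hat Z_0=\Psi_0$ and $\hat Z_i=\hat Z_{i-1}N^{-1}\sum_aw_i^a$. For a function $F\ge0$ of the path up to $s_i$,
$$\frac{\hat Z_{i-1}}N\sum_a\frac{F(y^a)}{\Psi_{i-1}(y^a)}\tag{2}$$
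is unbiased for the mean of $F$ under the unconstrained model (Del Moral, 2004).

## 3 GAUSSIAN POTENTIALS FOR GENERIC CONSTRAINTS

### 3.1 Generic Hard Constraints

Let $\xi(z)=\sum_{j\ge1}\xi_jz^j$ with $\xi_j\ge0$, $\xi(1)=1$ and $\kappa:=\xi'(1)+\xi''(1)<\infty$. Let $g$ be a continuous $\mathbb R^k$-valued field on the unit ball whose coordinates are independent centered Gaussian processes with covariance $\xi(\langle x,x'\rangle)$. For any Borel set $S\subset\mathbb R^k$, define
$$C=\{x:g(x)\in S\},\qquad p=\gamma_k(S)=e^{-\ell},\qquad Z=\mu(C),\qquad h_s=\nu_s(C).$$
We assume $1\le\ell<\infty$. There is no restriction on $k$. Two cases are of particular interest.

- **Threshold constraints.** Here $k=1$, $V=g$ and $S=[\hat V,\infty)$. The function $V$ is nonlinear unless $\xi(z)=z$.
- **Networks.** If $\xi(z)=z$, then $g(x)=Ax$ for a Gaussian matrix $A$, and $S$ can encode arbitrary later layers.

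Under $\mathbb P_0$, the field is independent of $(X,Y)$, so $\mathbb E_0Z=p$. We evaluate samplers under the *planted* law
$$\mathbb P=\mathbb P_0(\,\cdot\mid X\in C),$$
which describes a random constraint known to be satisfied by one hidden data point. Under $\mathbb P$, the field has density $Z/p$, and given the field the trajectory has law $\pi$. Since $\mathbb P_0(X\in C\mid X,Y)=p$, the marginal law of $(X,Y)$ is the same under $\mathbb P$ and $\mathbb P_0$. Corollary 1 removes the planting for regular models.

### 3.2 Constructing the Potential

Define
$$v_s=1-\xi(|m_s|^2),\qquad \tilde h_s=\gamma_k\{z:g(m_s)+\sqrt{v_s}\,z\in S\}.\tag{3}$$
Both are positive for finite $s$. For a threshold constraint,
$$\tilde h_s=\Phi\!\left(\frac{V(m_s)-\hat V}{\sqrt{1-\xi(|m_s|^2)}}\right).$$
This takes one evaluation of $V$ and needs no gradient or posterior covariance. For general $S$, (3) is a Gaussian integral that requires no further calls to the model.

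The variance $v_s$ differs from the linearized variance $\nabla V^\top\Sigma_s\nabla V$ used for oracle calibration in Anonymous (2026). With $q=|m_s|^2$, the latter has $\mathbb P_0$-conditional mean $\xi'(q)(1-q)+\xi''(q)m_s^\top\Sigma_sm_s$. The second term is typically negligible by (1). The first is strictly smaller than $v_s$ whenever $\xi$ is nonlinear.

### 3.3 Algorithm

**Algorithm 1.** *Input:* particle number $N$, grid parameters $\sigma,\delta>0$ and $n\ge1$, and cutoff $\eta\in(0,\frac12]$.

1. Draw $U$ uniformly from $[0,1]$ and set $s_i=\sigma e^{\delta(i-1+U)}$ for $1\le i\le n$.
2. Set $\Psi_0=p$. For $1\le i\le n$, set $\Psi_i=\tilde h_{s_i}$ if $v_{s_i}\ge\eta$, and $\Psi_i=\Psi_{i-1}$ otherwise.
3. Run SMC and return a uniformly chosen final path. Report failure if all final weights vanish.

The random shift avoids the few noise levels at which (3) is inaccurate. We write $\mathrm{TV}$ for the total variation distance between the output law and $\pi$, given $g$ and $U$, and set $\mathrm{TV}=1$ if $Z=0$.

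## 4 THEORETICAL RESULTS

We measure the relative error of a potential $F=(F_s)$ over one octave of noise levels by
$$\mathcal E_\sigma(F)=\int_\sigma^{2\sigma}\frac{\mathbb E_0\big[\sqrt{v_s}\,|h_s-F_s|\big]}{p}\,\frac{ds}s.$$
This is an averaged form of the error term in Theorem 1 of Anonymous (2026). The weight $\sqrt{v_s}$ discounts states whose posterior has already collapsed.

**Theorem 1.** *For every $\mu$, $\xi$, $k$ and $S$, and every $\sigma\ge\ell^2$,*
$$\mathcal E_\sigma(\tilde h)\le K\kappa^{1/4}\,(\ell^2/\sigma)^{1/8}.$$

Ordinary noise levels have $\sigma\asymp d$. The error therefore vanishes when $\log(1/p)=o(\sqrt d)$, uniformly over all data distributions and all sets $S$. This range cannot be extended.

**Proposition 1.** *Take threshold constraints with $\xi(z)=z$. Let $d\to\infty$, $\sigma\to\infty$ and $\ell/\sqrt d\to\infty$. For any data distributions and any $[0,1]$-valued potentials $F_s$ determined by $\mathcal F_s$ and $V(m_s)$,*
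$$\mathcal E_\sigma(F)\ge\mathcal E_\sigma(0)-o(1).$$

Sampling tolerates larger errors in the potential. To state the bound, we need to quantify how much of the constraint remains undecided at uncertainty $v$. Let $f=\mathbf 1_S$ and $T_rf(z)=\mathbb Ef(rz+\sqrt{1-r^2}\,\zeta)$ with $\zeta\sim\gamma_k$. Let $Q_r=p^{-1}T_rf\cdot\gamma_k$. A concave nondecreasing function $\Lambda:[0,1]\to[0,\ell]$ is a *profile* of $S$ if
$$Q_r\Big\{\log\frac1{T_rf}>\big(\sqrt{\Lambda(1-r^2)}+2\sqrt t\big)^2\Big\}\le e^{-t}\qquad(|r|\le1,\ t\ge1).\tag{4}$$
Every set has a profile. Threshold constraints have the profile $\Lambda(v)=\ell v$ (Appendix A).

Write $v_{(i)}=v_{s_i}$ for $1\le i\le n$, and set $v_{(0)}=1$ and $v_{(n+1)}=0$.

**Theorem 2.** *Let $\mu$ be arbitrary, let $\Lambda$ be a profile of $S$, and let $\epsilon\in(0,\frac12]$ and $\lambda\in(0,1]$. Suppose that an unconstrained run on the random grid satisfies*
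$$\max_{1\le i\le n+1}\Big(1-\frac{v_{(i)}}{v_{(i-1)}}\Big)_+\Lambda(v_{(i-1)})\le J\tag{5}$$
*with probability at least $1-\epsilon$. If*
$$\log N\ge(1+\lambda)^2\big(J+\Lambda(\eta)\big)+K\Big(\eta\ell+\frac1\lambda\log\frac n\epsilon\Big),$$
*then Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{TV}\le4\epsilon+\frac{68\,\kappa}{\delta\eta^4}\Big(\frac1{\sqrt\sigma}+\frac{2\ell}\sigma\Big).$$

For threshold constraints, the left side of (5) is $\ell$ times the largest one-step drop in uncertainty.

We now fix $\xi$ and let $d\to\infty$. A sequence of data distributions has *schedule* $\bar v$ if $v_{s(\alpha)}\to\bar v(\alpha)$ in probability for almost every $\alpha$. Here $\bar v$ is nonincreasing on $[0,1]$, with $\bar v(0)=1$ and $\bar v(1)=0$. This formalizes the idea that uncertainty depends only on time.

Let $\Delta$ be the largest jump of $\bar v$, and let $\Delta^\circ$ be its largest jump inside $(0,1)$. There is no jump at $1$, because $\mathbb Ev_s\le\kappa\,\mathbb E|X-Y_s/s|^2=\kappa d/s$.

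**Theorem 3.** *Take threshold constraints with $\ell\to\infty$ and $\ell/d\to0$. Fix $c>0$.*

*(a) For every sequence of data distributions with a schedule, there are fixed values of $\sigma/d$, $\delta$, $n$ and $\eta$ for which Algorithm 1 with $N=\lceil p^{-\Delta-c}\rceil$ has $\mathbb E\,\mathrm{TV}\to0$.*

*(b) For every such sequence, fix any finite grid of levels $\alpha$ that avoids the interior jumps. Consider any scheme that grows a tree of trajectories by drawing at most $p^{-\Delta^\circ+c}$ model transitions from adaptively chosen nodes, and returns one branch. Even if it knows $g$, $\mu$ and $h$, its expected total variation distance from $\pi$ tends to $1$.*

*(c) For every $\Delta\in(0,1]$, there are dimensions $d=d(\ell)$ and data distributions whose schedule has largest jump $\Delta$ with the following property. Every algorithm that knows $\mu$ and evaluates $V$ at most $p^{-\Delta+c}$ times has expected total variation distance from $\mu(\cdot\mid C)$ tending to $1$.*

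If $\bar v$ is continuous at $0$, then $\Delta=\Delta^\circ$, so (a) and (b) match for that particular model. The proof also shows that $Z=p^{1+o(1)}$ in this case, so Best-of-N has exponent $1$.

A quantitatively regular schedule gives polylogarithmic cost, even for an unconditioned field.

**Corollary 1.** *Suppose $\bar v$ is $L$-Lipschitz and $\sup_\alpha\mathbb E|v_{s(\alpha)}-\bar v(\alpha)|^2\le L/\sqrt d$. Take threshold constraints with $\ell\le d^{1/12}$, and fix $\epsilon\in(0,\frac12]$. Then $\mathbb E_0|Z/p-1|\to0$. Moreover, Algorithm 1 with $n=O(\ell\log2\ell)$ and $N=O_L((\ell/\epsilon)^K)$ achieves $\mathbb E_0\mathrm{TV}\le4\epsilon+o(1)$.*

## 5 ANALYTICAL EXAMPLES

### 5.1 Binary Textures

Let $\sqrt dX$ consist of i.i.d. centered $\pm1$ patches of a fixed size. Then $|m_s|^2$ is an average of bounded i.i.d. terms. Its mean is Lipschitz in $\alpha$, because the posterior covariance of a finitely supported patch decays exponentially in mean. Corollary 1 applies. Generic nonlinear constraints of probability as small as $\exp(-d^{1/12})$ can thus be sampled with polynomially many particles, although every posterior is discrete.

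### 5.2 Memorized Data

Let $\mu$ be uniform on a capacity-achieving spherical code with $e^{Rd}$ points, a model of a memorized training set. Its limiting mean squared error is $1-\alpha$ for $\alpha<1-e^{-2R}$ and zero above that level (Merhav et al., 2010). Below the transition, the linear estimate $Y_s/(s+d)$ attains this error, so $|m_s|^2\to\alpha$. By Theorem 3(a) and (b), the particle exponent is exactly
$$\Delta=1-\xi(1-e^{-2R}).$$
As $R\to0$, the advantage of resampling over Best-of-N disappears.

### 5.3 Many Attributes

Draw $g$ independently of a reference sample $X^\star\sim\mu$. Require all $k$ signs of $g(x)$ to match those of $g(X^\star)$. After flipping coordinates of $g$, this is exactly the planted model with $S=[0,\infty)^k$ and $p=2^{-k}$.

This set has the profile $\min\{\ell,3k\sqrt v\}$. By concavity, each term in (5) is at most $\Lambda((v_{(i-1)}-v_{(i)})_+)$. For any continuous schedule, Theorem 2 therefore shows that $2^{o(k)}$ particles suffice when $k\to\infty$ and $k=o(d)$.

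## 6 CONCLUDING REMARKS

For generic constraints, Gaussian potentials are accurate far into the tail whatever the data distribution. The cost of steering is then set by how abruptly the model resolves its uncertainty.

The results assume normalized data and an exact diffusion model, and they do not cover constraints fitted to the data. Theorem 3(b) concerns the trajectory law on a fixed grid, so other methods may bypass an interior jump when only the endpoint matters. The exponents $1/8$ and $1/12$ have not been optimized.

## A PROFILE EXAMPLES

By symmetry we may take $r\ge0$. The case $r=1$ is trivial, so let $v=1-r^2>0$. Note that $Q_r$ is the law of $G=r\Gamma+\sqrt v\,\zeta$, where $\Gamma\sim\gamma_k(\cdot\mid S)$ and $\zeta\sim\gamma_k$ are independent.

- **Any set.** We have $Q_r\{T_rf<pe^{-t}\}\le e^{-t}$, so $\Lambda\equiv\ell$ is a profile.

- **Thresholds.** Here $0<\hat V\le\sqrt{2\ell}$ and $\Gamma\ge\hat V$, so $T_rf(G)\ge\Phi(-\sqrt v\,\hat V+r\zeta)$. With probability at least $1-e^{-t}$, we have $r\zeta\ge-\sqrt{2t}$. For $z\ge0$, $\log(1/\Phi(-z))\le(z+1)^2/2+1$. Hence, for $t\ge1$,
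$$\log(1/T_rf(G))\le\tfrac12\big(\sqrt{2\ell v}+\sqrt{2t}+1\big)^2+1\le\big(\sqrt{\ell v}+2\sqrt t\big)^2.$$

- **Orthants.** Using $\Phi(z)\le e^{-z^2/2}$ for $z\le0$,
$$\int(T_rf)^{-1/2}\,dQ_r=\Big(2\int\sqrt{\Phi(rz/\sqrt v)}\,d\gamma_1(z)\Big)^k\le(1+\sqrt{2v})^k.$$
By Markov's inequality, $\log(1/T_rf)\le3k\sqrt v+2t$ outside probability $e^{-t}$. So $\min\{\ell,3k\sqrt v\}$ is a profile.

## B PROOFS OF THEORETICAL RESULTS

### B.1 Preliminary Lemmas

We use Gaussian hypercontractivity in its one- and two-function forms (O'Donnell, 2014, Chapter 11). For $\lambda>0$ and $\rho$-correlated standard Gaussian vectors $\zeta,\zeta'$,
$$\|T_\rho F\|_{1+\lambda}\le\|F\|_{1+\lambda\rho^2},\qquad \Pr(\zeta\in A,\ \zeta'\in A')\le\big(\gamma_k(A)\gamma_k(A')\big)^{1/(1+|\rho|)}.\tag{6}$$
We also use the level-one inequality
$$|\mathbb E\,\zeta\mathbf 1_A(\zeta)|\le\gamma_k(A)\sqrt{2\log(1/\gamma_k(A))}\le1,\tag{7}$$
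which follows from Jensen's inequality applied to $\mathbb E[e^{\langle y,\zeta\rangle}\mid\zeta\in A]$.

Let $\phi(x)=(\sqrt{\xi_j}\,x^{\otimes j})_{j\ge1}$. This is a vector in a Hilbert space $\mathcal H$, and $\langle\phi(x),\phi(x')\rangle=\xi(\langle x,x'\rangle)$. Realize the field as $g(x)=W(\phi(x))$, where $W$ consists of $k$ independent isonormal Gaussian processes on $\mathcal H$.

Write $\phi(m_s)=b_se_s$, where $b_s=\sqrt{1-v_s}$ and $e_s$ is a unit vector, fixed arbitrarily if $b_s=0$. Put
$$\psi_s(x)=\phi(x)-\phi(m_s),\qquad r_s=\langle\phi(X),e_s\rangle=b_s+\langle\psi_s(X),e_s\rangle.$$
Then $\tilde h_s=T_{b_s}f(W(e_s))$ and $\mathbb E_0[\tilde h_s\mid X,Y]=p$. Under $\mathbb P$, given $(X,Y)$, the vector $W(e_s)$ has law $Q_{r_s}$. For any $F\ge0$ determined by $(W,\mathcal F_s)$,
$$\mathbb E[F\mid\mathcal F_s]=\mathbb E_0[h_sF\mid\mathcal F_s]/p.\tag{8}$$

**Lemma 1.** *Let $\nu$ be a law on the sphere and let $|m|\le1$. Put $\psi=\phi-\phi(m)$ and $M=\int(x-m)(x-m)^\top d\nu$. For every unit vector $e\in\mathcal H$,*
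$$\int\langle\psi,e\rangle^2\,d\nu\le\Big(\iint\langle\psi(x),\psi(x')\rangle^2\,d\nu\,d\nu\Big)^{1/2}\le\kappa\|M\|_F.$$

*Proof.* The middle term is the Hilbert–Schmidt norm of $\int\psi\otimes\psi\,d\nu$, which gives the first inequality.

Let $q=|m|^2$, $u=\langle x-m,m\rangle$, $u'=\langle x'-m,m\rangle$ and $w=\langle x-m,x'-m\rangle$. Then
$$\langle\psi(x),\psi(x')\rangle=\xi(q+u+u'+w)-\xi(q+u)-\xi(q+u')+\xi(q).$$
Extend $\xi$ outside $[-1,1]$ by its tangent lines, so that $|\xi'|\le\xi'(1)$ and $\xi'$ is $\xi''(1)$-Lipschitz. The display is then at most $\xi'(1)|w|+\xi''(1)|uu'|$ in absolute value. In $L^2(\nu\otimes\nu)$ we have $\|w\|=\|M\|_F$ and $\|uu'\|=m^\top Mm\le\|M\|_F$. ∎

Under $\mathbb P$, the law of $X$ given $(W,\mathcal F_s)$ is $\nu_s(\cdot\mid C)$. A *replica* at time $s$ is a conditionally independent draw $X'$ from this law. Let $D_s$ be the quantity $\kappa\|M\|_F$ for $\nu=\nu_s(\cdot\mid C)$ and $m=m_s$.

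**Lemma 2.** *For every $\sigma>0$, $\ \int_\sigma^\infty\mathbb ED_s\,\frac{ds}s\le\kappa\big(\sigma^{-1/2}+2\ell/\sigma\big)$.*

*Proof.* Given $W$, the process $Y$ is the diffusion with prior $\mu'=\mu(\cdot\mid C)$. If $m'_s$ and $\Sigma'_s$ are its posterior moments, then
$$D_s\le\kappa\big(\|\Sigma'_s\|_F+|m'_s-m_s|^2\big).$$
By (1) and Cauchy–Schwarz, the first term contributes at most $\kappa\sigma^{-1/2}$. By (1), the second contributes at most $2\kappa\sigma^{-1}\mathbb E\log(1/Z)$. Finally, $\mathbb E[1/Z]\le1/p$, so $\mathbb E\log(1/Z)\le\ell$. ∎

**Lemma 3.** *Let $b\in[0,1)$, $r\in[-1,1]$ and $\theta=|r-b|/(1-b)$.*

*(a) If $\theta\le1$, then $Q_r\{\log(T_rf/T_bf)>\theta(\ell+t)\}\le e^{-t}$ for all $t\ge0$.*

*(b) $\|Q_r-Q_b\|_{\mathrm{TV}}\le3\theta\sqrt\ell$.*

*Proof.* Write $P_r(A)=pQ_r(A)=\Pr(\Gamma\in S,\ G\in A)$, where $\Gamma$ and $G$ are $r$-correlated standard Gaussian vectors. For $\theta\le1$, represent them as
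$$\Gamma=\sqrt b\,\zeta_0+\sqrt{1-b}\,\zeta_1,\qquad G=\sqrt b\,\zeta_0+\sqrt{1-b}\,\zeta_2,$$
where $\zeta_1,\zeta_2$ have correlation $(r-b)/(1-b)$ and are independent of $\zeta_0$.

(a) The case $\theta=0$ is trivial. Otherwise, apply (6) given $\zeta_0$ and then Jensen's inequality to get $P_r(A)^{1+\theta}\le P_b(A)$. If $A$ is the event in the statement, then $P_b(A)\le e^{-\theta(\ell+t)}P_r(A)$. Hence $P_r(A)\le e^{-\ell-t}$.

(b) The linear term of the Hermite expansion in the correlation of $\zeta_1$ and $\zeta_2$ gives
$$\frac{d}{dr}P_r(A)\Big|_{r=b}=\frac1{1-b}\,\mathbb E\big\langle\mathbb E[\zeta_1\mathbf 1_S(\Gamma)\mid\zeta_0],\ \mathbb E[\zeta_2\mathbf 1_A(G)\mid\zeta_0]\big\rangle.$$
By (7) and the concavity of $a\mapsto a\sqrt{2\log(1/a)}$, its absolute value is at most $p\sqrt{2\ell}/(1-b)$. This holds for every $b\in[0,1)$. Reflecting $A$ therefore gives $|\partial_zQ_z(A)|\le\sqrt{2\ell}/(1-|z|)$ for all $|z|<1$.

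If $\theta\le\frac12$, integrate from $b$ to $r$, using $1-|z|\ge(1-b)/2$. If $\theta>\frac12$, the claimed bound exceeds $1$. ∎

For a finite-dimensional subspace $H\subset\mathcal H$ with orthogonal projection $\Pi_H$, and $x$ on the sphere, define
$$v_H(x)=1-|\Pi_H\phi(x)|^2,\qquad a_H(x)=\gamma_k\{z:W(\Pi_H\phi(x))+\sqrt{v_H(x)}\,z\in S\}.$$
Thus $a_H(x)$ is the $\mathbb P_0$-probability that $x\in C$ given $W|_H$.

**Lemma 4.** *Let $H$ be $\mathcal F_s$-measurable and let $X'$ be a replica at time $s$. Put $a=a_H(X)$ and $a'=a_H(X')$. Let $\rho$ be the cosine of the angle between the components of $\phi(X)$ and $\phi(X')$ orthogonal to $H$, with $\rho=0$ if either vanishes.*

*(a) $\mathbb P(\log(1/a)>\ell+t\mid\mathcal F_s)\le e^{-t}$, and likewise for $a'$.*

*(b) $\mathbb E\big[(h_s/a)\,(aa')^{|\rho|}\mid\mathcal F_s\big]\le1$.*

*(c) Let $H_-\subset H$ be $\mathcal F_s$-measurable. Put $a_-=a_{H_-}(X)$ and $\beta=1-v_H(X)/v_{H_-}(X)$, with $\beta=0$ if the denominator vanishes. For $\lambda>0$,*
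$$\mathbb E\big[(a/a_-)^\lambda\,a_-^{\lambda(1+\lambda)\beta}\big]\le1.$$

*Proof.* (a) Given $(X,\mathcal F_s)$, the law of $W|_H$ has density $a/p$ with respect to its law under $\mathbb P_0$. This gives the bound for $a$. The variables $X$ and $X'$ are exchangeable given $(W,\mathcal F_s)$, which gives it for $a'$.

(b) Given $\mathcal F_s$, the triple $(W,X,X')$ has density $\mathbf 1_C(x)\mathbf 1_C(x')/(p\,h_s)$ with respect to $\mathbb P_0(dW)\,\nu_s(dx)\,\nu_s(dx')$. The factor $h_s$ cancels, so the expectation is at most
$$\frac1p\iint\mathbb E_0\Big[\mathbf 1_C(x)\mathbf 1_C(x')\frac{(aa')^{|\rho|}}a\Big]\,\nu_s(dx)\,\nu_s(dx').$$
Given $W|_H$, the normalized residuals of $g(x)$ and $g(x')$ are $\rho$-correlated. By (6), both points are feasible with conditional probability at most $(aa')^{1/(1+|\rho|)}\le(aa')^{1-|\rho|}$. The display is therefore at most $p^{-1}\int\mathbb E_0a_H(x')\,\nu_s(dx')=1$.

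(c) Condition on $X$, $\mathcal F_s$ and $W|_{H_-}$. Then $a=T_{\sqrt\beta}F(\zeta)$, where $F$ is an indicator of Gaussian mean $a_-$. The vector $\zeta$ is standard under $\mathbb P_0$ and has density $a/a_-$ under $\mathbb P$. By (6), the conditional mean of $(a/a_-)^\lambda$ is at most
$$a_-^{(1+\lambda)/(1+\lambda\beta)-(1+\lambda)}\le a_-^{-\lambda(1+\lambda)\beta}.\qquad∎$$

### B.2 Proof of Theorem 1

Fix $s$, drop it from the notation, and take all expectations conditionally on $\mathcal F_s$. Let $D=\mathbb E[D_s\mid\mathcal F_s]$. Apply Lemma 4 with $H=\operatorname{span}(e)$, so that $a=T_rf(W(e))$.

**Replicas have nearly uncorrelated residuals.** Put $u=\langle\psi(X),e\rangle=r-b$ and $u'=\langle\psi(X'),e\rangle$. Lemma 1 gives $\mathbb Eu^2=\mathbb Eu'^2\le D$ and $\mathbb E|\langle\psi(X),\psi(X')\rangle|\le D$.

If $|u|,|u'|\le v/4$, then $v_H(X),v_H(X')\ge v/2$, and so
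$$|\rho|\le\frac2v\big(|\langle\psi(X),\psi(X')\rangle|+|uu'|\big).$$
The complementary event has probability at most $32D/v^2$. Hence
$$\mathbb E|\rho|\le36D/v^2.\tag{9}$$

**The correction factor is close to one.** Let $\chi=\min\{1,(aa')^{|\rho|}\tilde h/a\}$. Then
$$1-\chi\le|\rho|\log\frac1{aa'}+\Big(1-\frac{\tilde h}a\Big)_+.$$
By Lemma 4(a), $(\log(1/a)-\ell)_+$ has second moment at most $2$, and the same holds for $a'$. The first term thus has mean at most $2\ell\,\mathbb E|\rho|+2\sqrt{2\mathbb E|\rho|}$.

The second term has mean $\mathbb E\|Q_r-Q_b\|_{\mathrm{TV}}$. By Lemma 3(b) and $1-b\ge v/2$, this is at most $6\sqrt{\ell D}/v$. Combining these bounds with (9) and $1-\chi\le1$ gives
$$\mathbb E(1-\chi)\le K\sqrt{\ell D}/v.$$

**Conclusion.** Let $R=\tilde h/h$. By (8), $\mathbb ER\le1$. By Lemma 4(b), $\mathbb E[\chi/R]\le1$. Pointwise,
$$(1-R)_+^2\le(1-\chi)(1+R)+\chi\frac{(1-R)^2}R=R+\frac\chi R-2+3(1-\chi).$$
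Thus $\mathbb E(1-R)_+^2\le3\,\mathbb E(1-\chi)$. Since $h$ and $\tilde h$ both have $\mathbb P_0$-mean $p$, (8) gives
$$\frac{\mathbb E_0|h-\tilde h|}p=2\,\mathbb E(1-R)_+\le\frac{K(\ell D)^{1/4}}{\sqrt v}.$$
Multiply by $\sqrt v$, average over $\mathcal F_s$ and $s$, and apply Jensen's inequality and Lemma 2. The theorem follows because $\ell(\sigma^{-1/2}+2\ell/\sigma)\le3\ell/\sqrt\sigma$ for $\sigma\ge\ell^2$. ∎

### B.3 Proof of Proposition 1

Here $V(x)=\langle A,x\rangle$. Draw $s$ log-uniformly from $[\sigma,2\sigma]$. Lemma 1 applied to $\nu_s$, together with (1), shows that $r_s-b_s\to0$ in probability.

Let $\Xi=|A|^2-\langle A,e_s\rangle^2$. Under $\mathbb P$, we have $A=\Gamma X+A'$, where $\Gamma=\hat V+O_{\mathbb P}(1)$ and $A'$ is standard Gaussian on $X^\perp$. Since $\hat V^2\sim2\ell$ and $\sqrt d=o(\ell)$,
$$\Xi=d+2\ell v_s+o_{\mathbb P}(\ell).$$
Under $\mathbb P_0$, the variable $\Xi$ is $\chi^2_{d-1}$ and is independent of $(\mathcal F_s,V(m_s))$.

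Fix $\eta>0$ and let $\mathcal B=\{\Xi\ge d+\eta\ell\}$. Then $\pi_0:=\mathbb P_0(\mathcal B)\to0$, and
$$\mathbb E_0\big[|h_s-F_s|\mid\mathcal F_s\big]\ge\mathbb E_0\big[(h_s-F_s)(\mathbf 1_{\mathcal B}-\pi_0)\mid\mathcal F_s\big]=p\big(\mathbb P(\mathcal B\mid\mathcal F_s)-\pi_0\big).$$
Since $\mathbb P(v_s\ge\eta,\ \mathcal B^c)\to0$, we obtain $\mathcal E_\sigma(F)\ge\mathcal E_\sigma(0)-\sqrt\eta-o(1)$. Let $\eta\to0$. ∎

### B.4 Proof of Theorem 2

In this proof a subscript $i$ refers to time $s_i$, with the conventions $v_0=1$, $v_{n+1}=0$ and $\tilde h_0=p$. Put
$$t=\log(6n/\epsilon),\qquad \mathcal R=\eta\ell+t/\lambda,\qquad \Theta=(1+\lambda)^2(J+\Lambda(\eta))+K\mathcal R.$$
Call a path *good* if $h_i\le e^\Theta\Psi_{i-1}$ for all $1\le i\le n+1$. We show that the target path is usually good, and then that SMC is accurate whenever this holds.

**Step 1: geometry on the grid.** Let $H_0=\{0\}$. For $1\le i\le n$, let $H_i=\operatorname{span}(e_i)$ and $H_i^+=H_{i-1}+H_i$, and let $X'_i$ be a replica at time $s_i$. Let $\mathcal A$ be the event that
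$$|\Pi_{H_i^+}\psi_i(X)|,\quad|\Pi_{H_i^+}\psi_i(X_i')|,\quad|\langle\psi_i(X),\psi_i(X'_i)\rangle|$$
are at most $\eta^2/4$ for all $1\le i\le n$. Since $\dim H_i^+\le2$, Lemmas 1 and 2 and Markov's inequality give
$$\mathbb P(\mathcal A^c)\le\frac{68}{\eta^4}\sum_i\mathbb ED_{s_i}\le\frac{68\kappa}{\delta\eta^4}\Big(\frac1{\sqrt\sigma}+\frac{2\ell}\sigma\Big).\tag{10}$$
The last step averages over $U$.

Call an index $i$ *active* if $v_i\ge\eta$. On $\mathcal A$, for active $i\ge1$, the residual variances of $X$ and $X_i'$ relative to $H_i$ and $H_i^+$ lie within $\eta^2/2$ of $v_i$. This has three consequences.

- The parameter $\theta$ of Lemma 3 for $(r_i,b_i)$ is at most $\eta/2$.
- The cosine $\rho$ of Lemma 4 for $H_i^+$ satisfies $|\rho|\le\eta/2$.
- If $i-1$ is also active, the parameter $\beta_i$ of Lemma 4(c) for $H_{i-1}\subset H_i^+$ satisfies $\beta_i\le(1-v_i/v_{i-1})_++\eta$.

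**Step 2: the target path is good.** Let $a_i=a_{H_i}(X)$ and $a_i^+=a_{H_i^+}(X)$. For each $1\le i\le n$, apply (4), Lemma 3(a), both bounds in Lemma 4(a), and Markov's inequality in Lemma 4(b) and (c). These $6n$ bounds each fail with probability at most $e^{-t}$, so all of them hold outside probability $\epsilon$.

When they hold and $\mathcal A$ occurs, every active $i\ge1$ satisfies
$$\log(1/a_i)\le(1+\lambda)\Lambda(v_i)+\eta\ell+8t/\lambda,\qquad \log(a_i/\tilde h_i)\le\eta(\ell+t),\tag{11}$$
$$\log(h_i/a_i^+)\le\eta(\ell+t)+t,\qquad \log(a_i^+/a_{i-1})\le(1+\lambda)\beta_i\log(1/a_{i-1})+t/\lambda.\tag{12}$$
For the first bound we used $(\sqrt y+2\sqrt t)^2\le(1+\lambda)y+8t/\lambda$ and the fact that $\Lambda(v)/v$ is nonincreasing. The bounds (11) also hold for $i=0$, since $a_0=\tilde h_0=p$ and the event in (4) is deterministic when $r=0$.

Assume also (5), which has the same probability under $\mathbb P$ and $\mathbb P_0$. If $i-1$ and $i$ are both active, then (11) and (12) give
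$$\log\frac{h_i}{\Psi_{i-1}}=\log\frac{h_i}{a_i^+}+\log\frac{a_i^+}{a_{i-1}}+\log\frac{a_{i-1}}{\tilde h_{i-1}}\le(1+\lambda)^2J+K\mathcal R.$$
Otherwise $\Psi_{i-1}=\tilde h_j$ for an index $j$ with $v_j\ge\eta>v_{j+1}$. By (5) and concavity,
$$\Lambda(v_j)\le J+(\eta/v_j)\Lambda(v_j)\le J+\Lambda(\eta).$$
Since $h_i\le1$, (11) gives $\log(h_i/\Psi_{i-1})\le\Theta$ in this case too. Therefore
$$\mathbb E\,\pi(\text{not good})\le2\epsilon+\mathbb P(\mathcal A^c).\tag{13}$$

**Step 3: particle error.** Fix $W$ and $U$ with $Z>0$, and write $\mathbb E_N$ for expectation over the particles. Let $\hat\pi$ be the final weighted empirical law, taken to be zero on failure. By (2), for every event $A$,
$$\pi(A)-\mathbb E_N\hat\pi(A)=\mathbb E_N\big[\hat\pi(A)(\hat Z_{n+1}/Z-1)\big].$$
Since $\mathbb E_N\hat Z_{n+1}=Z$, it follows that $\mathrm{TV}\le\mathbb E_N(1-\hat Z_{n+1}/Z)_+$.

Let $\varphi_i$ be the unconstrained probability that the full path is feasible and good, given its first $i$ states. Then $\varphi_i\le h_i$, and $\varphi_i=0$ when $h_i>e^\Theta\Psi_{i-1}$. Hence $\varphi_i\le e^\Theta\Psi_{i-1}$.

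Let $M_i$ be the estimator (2) for $F=\varphi_i$, and let $M_0=Z\pi(\text{good})$. Given the system just before resampling at step $i-1$, the paths at step $i$ are i.i.d. Averaging over their ancestors and transitions shows that $M_i$ has conditional mean $M_{i-1}$. The bound on $\varphi_i$ shows that its conditional variance is at most $e^\Theta\hat Z_{i-1}M_{i-1}/N$.

Stop this martingale at the first $i\le n$ with $\hat Z_i>(n+1)Z/\epsilon$. The stopped martingale has variance at most $(n+1)^2e^\Theta Z^2/(\epsilon N)$. Since $\hat Z_{n+1}\ge M_{n+1}$, Markov's inequality gives
$$\mathrm{TV}\le\pi(\text{not good})+\frac\epsilon{n+1}\sum_{i=0}^n\frac{\mathbb E_N\hat Z_i}Z+\sqrt{\frac{(n+1)^2e^\Theta}{\epsilon N}}.$$

By (2), $\mathbb E_N\hat Z_i=\mathbb E_0[\Psi_i\mid W,U]$. The index $j$ for which $\Psi_i=\tilde h_j$ does not depend on $W$, so $\mathbb E_0\Psi_i=p$. Under $\mathbb P$ the field has density $Z/p$, so the middle term has mean at most $\epsilon$. The assumption on $N$ makes the last term at most $\epsilon$. Combining this with (10) and (13) proves the theorem. ∎

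### B.5 Proof of Theorem 3

**Part (a).** On any sufficiently fine partition of $[0,1]$, all decrements of $\bar v$ are at most $\Delta+c/4$. The grid gives such a partition, for every $U$, once $\sigma/d$ and $\delta$ are small constants and $n$ is a large constant. Each grid level has a density, so (5) holds with $J=(\Delta+c/2)\ell$ with probability tending to one.

Choose $\eta$ and $\lambda$ to be small constants. For each fixed $\epsilon$, the condition of Theorem 2 then holds for large $d$, and $\limsup\mathbb E\,\mathrm{TV}\le4\epsilon$. Let $\epsilon\to0$.

**Part (b).** Draw $s/d$ log-uniformly from any fixed compact interval of positive length in $(0,\infty)$. We claim that
$$\log(1/h_s)=\ell v_s+o_{\mathbb P}(\ell).\tag{14}$$
Lemma 2 gives $\mathbb ED_s\to0$. Hence $r_s-b_s\to0$ in probability and $W(e_s)=b_s\hat V+o_{\mathbb P}(\hat V)$.

Fix $\eta>0$ and let $b'=\min\{b_s,\sqrt{1-\eta}\}$. By (8), the ratio $T_{b'}f(W(e_s))/h_s$ has mean at most $1$. Also,
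$$T_{b'}f(W(e_s))\ge\Phi\big(-\hat V\sqrt{1-b'^2}-o_{\mathbb P}(\hat V)\big).$$
Therefore $\log(1/h_s)\le\ell\max\{v_s,\eta\}+o_{\mathbb P}(\ell)$.

On $\{v_s\ge\eta\}$, (9) and Lemma 4(a) and (b) give
$$\log h_s\le\log T_{r_s}f(W(e_s))+o_{\mathbb P}(\ell)=-\ell v_s+o_{\mathbb P}(\ell).$$
On $\{v_s<\eta\}$, use $h_s\le1$. Letting $\eta\to0$ proves (14).

We may assume $\Delta^\circ>0$. Let $(s_{i-1},s_i)$ be the grid cell containing the largest interior jump. Draw $s'$ and $s''$ as above, from intervals inside this cell lying before and after the jump respectively. By (8), the ratios $h_{s_{i-1}}/h_{s'}$ and $h_{s''}/h_{s_i}$ have mean at most $1$. Together with (14), this shows that the target path satisfies
$$h_{s_i}>p^{-\Delta^\circ+c/2}\,h_{s_{i-1}}\tag{15}$$
with probability tending to one.

For any fixed field, $h$ is a nonnegative martingale under the model. A transition drawn from any node therefore satisfies (15) with probability at most $p^{\Delta^\circ-c/2}$. The scheme draws such a transition with probability at most $p^{c/2}\to0$. This proves (b).

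The same argument gives $\mathbb E[Z/h_s]\le1$, and we also have $\mathbb E[p/Z]\le1$. If $\bar v(0+)=1$, then (14) at arbitrarily small levels yields $Z=p^{1+o_{\mathbb P}(1)}$.

**Part (c).** We may assume $c<\Delta$. Choose $q\in(0,1]$ with $\xi(q)=\Delta$. Set $M=\lceil e^{(\Delta-c/2)\ell}\rceil$ and $d=M+M^2$. Let
$$X=\big(\sqrt q\,\mathbf u_I,\ \sqrt{1-q}\,\Omega\big),$$
where $\mathbf u_I$ is a uniformly random coordinate vector of $\mathbb R^M$, and $\Omega$ is independent and uniform on $\{\pm1/M\}^{M^2}$. Call the part of the support with $I=i$ *block $i$*, and let $\mu_i$ be the law of $X$ given $I=i$.

At every fixed $\alpha>0$, the posterior identifies $I$ with probability tending to one. The coordinates of $\Omega$ are denoised independently. By the law of large numbers,
$$|m_{s(\alpha)}|^2\to q+(1-q)\,\mathbb E\tanh^2(y+\sqrt y\,\zeta),\qquad y=\frac{(1-q)\alpha}{1-\alpha}.$$
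So the schedule has a single jump, at $0$, of size $\Delta$.

*The target concentrates on block $I$.* The unit vector $e=\phi((\sqrt q\,\mathbf u_I,0))/\sqrt\Delta$ satisfies $\langle\phi(X),e\rangle=\sqrt\Delta$. As in (8),
$$\mathbb E\big[T_{\sqrt\Delta}f(W(e))/\mu_I(C)\big]\le1.$$
The threshold profile then gives $\mu_I(C)\ge e^{-(1-\Delta)\ell-o_{\mathbb P}(\ell)}$. The feasible mass in block $I$ is therefore at least $p\,e^{c\ell/2-o_{\mathbb P}(\ell)}$.

By (6) and $|\xi(z)|\le|z|$, the expected feasible mass in all other blocks is at most
$$p\,\mathbb Ee^{2\ell|\langle\Omega,\Omega'\rangle|}\le2p\,e^{2\ell^2/M^2}=O(p),$$
where $\Omega'$ is an independent copy of $\Omega$. Hence $\mu(\text{block }I\mid C)\to1$ in probability.

*The algorithm cannot find block $I$.* Suppose it makes at most $N\le p^{-\Delta+c}$ queries. Include its random seed in the transcript, and let $H$ be the span of the feature vectors of its queries.

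Under $\mathbb P_0$, Gram–Schmidt shows that each query reveals at most one new independent standard Gaussian coordinate of $W$, and that $W$ remains isonormal on $H^\perp$ given the transcript. The $\mathbb P$-law of $X$ and the transcript therefore has density $a_H(X)/p$ with respect to the $\mathbb P_0$-law. Under $\mathbb P_0$, these two objects are independent.

The operator $\mathbb E[\phi(X)\otimes\phi(X)]$ has the same norm as the integral operator with kernel $\xi(\langle x,x'\rangle)$ on $L^2(\mu)$. By Schur's test, this norm is at most $\sup_{x\in\operatorname{supp}\mu}\mathbb E|\langle x,X\rangle|\le1/M$. Consequently,
$$\mathbb E_0|\Pi_H\phi(X)|^2\le N/M,\qquad \mathbb E_0\,W(\Pi_H\phi(X))^2\le N/M.$$
Here $N/M\le e^{-c\ell/2}$, while $\log\Phi$ has derivative $O(\sqrt\ell)$ near $-\hat V$. Thus $a_H(X)/p\to1$ in $\mathbb P_0$-probability, and the two laws are asymptotically equal in total variation.

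The output therefore lies in block $I$ with probability at most $1/M+o(1)$. Given $W$, the output is independent of $I$. Comparing the two probabilities of block $I$ proves (c). ∎

### B.6 Proof of Corollary 1

Take $\eta=\delta=1/(2\ell)$, $\lambda=1$, $\sigma=d/\ell$ and $n=\lceil4\ell\log\ell\rceil+1$. Then $s_n\ge d\ell$, and the grid has mesh at most $2/\ell$ in $\alpha$.

By Chebyshev's inequality, all $v_{(i)}$ lie within $1/\ell$ of the schedule, except with probability at most $n\ell^2L/\sqrt d=o(1)$. Thus (5) holds with $J=2L+2$. The last error term in Theorem 2 is
$$O\big(\ell^{11/2}d^{-1/2}+\ell^7d^{-1}\big)=o(1).$$
Hence $\mathbb E\,\mathrm{TV}\le4\epsilon+o(1)$ with the stated $n$ and $N$.

To remove the planting, draw $s$ log-uniformly from $[\sqrt d,2\sqrt d]$. The hypotheses give $\mathbb E(1-v_s)=O(d^{-1/4})$. Since $Z=\mathbb E_0[h_s\mid W]$,
$$\frac{\mathbb E_0|Z-p|}p\le\frac{\mathbb E_0|h_s-\tilde h_s|}p+2\,\mathbb E\|Q_{b_s}-Q_0\|_{\mathrm{TV}}.$$
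In the first term, the contribution of $\{v_s\ge\frac12\}$ vanishes by Theorem 1. The remaining contribution is at most $2\,\mathbb P(v_s<\frac12)\to0$. By Lemma 3(b), the second term is at most $6\sqrt{\ell\,\mathbb E(1-v_s)}\to0$.

The laws of the field under $\mathbb P$ and $\mathbb P_0$ are therefore asymptotically equal in total variation, and the sampling bound transfers to $\mathbb P_0$. ∎
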